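# Recovering a sparse DFT from a noisy signal with missing values can require almost linearly many samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound on the number of samples needed to recover the sparse discrete Fourier transform (DFT) of a noisy signal of length $n$ with missing values. For every $\varepsilon>0$ and every large even $n$, we construct a pattern with an arbitrarily small fraction of missing values on which any algorithm, even adaptive and randomized, must read more than $n^{1-\varepsilon}$ samples in the worst case. The hard signals have $(\log n)^{O(1/\varepsilon^2)}$ nonzero coefficients, and the relative noise can be smaller than any fixed power of $1/n$. Each signal is the unique, strictly complementary solution of the LASSO problem studied by Kuang, Rao, Montoison, Pacaud and Anitescu, with limiting condition number at most $n$. More generally, for a stability constant $\Gamma\le n$ that dominates this condition number, our lower bound is $\Gamma^{1-\varepsilon}$ for all large $\Gamma$. Random subsampling shows that the exponent of $\Gamma$ cannot exceed $1$.

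## 1. Introduction

When the DFT of a signal is dominated by $\ell$ frequencies, it can be approximated without reading the whole signal. For $n$ a power of two and polynomial precision, the sparse fast Fourier transform (sFFT) does so in time $O(\ell\log n\log(n/\ell))$, even in the presence of noise [13].

Motivated by X-ray crystallography, Kuang et al. [14] consider the same task when some values of the signal are missing. They solve a LASSO problem with a matrix-free interior point method (IPM). Their analysis avoids the restricted isometry property and allows an arbitrary pattern of missing values. It assumes only strict complementarity and linear independence of the active columns. However, their method reads all the data, so its cost is at least linear in $n$. This paper asks whether a different method could restore the sublinear cost of the sFFT under the same assumptions.

Several results point in that direction. Sublinear algorithms exist when the values are missing at random [16], and under some models of outliers [7]. When the observed set is an interval, a number of samples polynomial in the sparsity and in the logarithm of the bandwidth suffices to fit the signal there, however ill-conditioned its frequencies are [5, 8, 9]. The leverage score bounds behind this fact extend to Gaussian and Laplace weights [11]. On the other side, adaptive algorithms are known to need $\Omega(\ell\log(n/\ell)/\log\log n)$ samples [13]. We know of no earlier lower bound for this problem that exceeds a power of $\log n$ at polylogarithmic sparsity.

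We show that, for a worst-case pattern, no fixed power of $n$ can be saved.

### Contributions

- **An almost linear lower bound:** Theorem 4.6 gives instances that satisfy the assumptions of [14], have sparsity $(\log n)^{O(1/\varepsilon^2)}$ and polynomially small noise, and require more than $n^{1-\varepsilon}$ samples. The algorithm may know the pattern in advance and use unlimited computation.
- **The dependence on conditioning:** For $\Gamma$-stable signals (Definition 3.1), with $\Gamma\le n$ large, the lower bound is $\Gamma^{1-\varepsilon}$. A known concentration inequality shows that $\ell\,\Gamma$ samples suffice up to logarithmic factors. The hard instances therefore need a large stability constant.
- **Applications in crystallography:** The lower bound also holds in three dimensions. In contrast, if the missing values form a cubic lattice of balls of radius at most a third of the lattice spacing, then $\ell^2n^{o(1)}$ samples and an exhaustive search suffice to fit the observed signal.

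### Summary

We fix the notations in §2. In §3 we state the problem and the upper bound. The hard instances are constructed in §4. Three-dimensional data are treated in §5, and §6 lists open questions.

## 2. Notations

We take $n$ even and identify $[n]=\{0,\dots,n-1\}$ with $\mathbb Z_n$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb T=\mathbb R/\mathbb Z$, and $\|s\|_{\mathbb T}$ for the distance from $s$ to $\mathbb Z$. We set $\mathrm e(s)=\exp(2\pi\mathrm is)$ and $\operatorname{sinc}x=\sin(x)/x$. The Fourier transforms of a function $F$ on $\mathbb R$ and of a vector $y\in\mathbb C^n$ are
$$\widehat F(a)=\int F(s)\,\mathrm e(-as)\,ds,\qquad \tilde y(k)=\frac1n\sum_j y_j\,\mathrm e(-jk/n).$$

As in [14], $A$ is the real orthogonal matrix of the inverse DFT. Its columns are $1/\sqrt n$, $(-1)^j/\sqrt n$ and, for $0<k<n/2$, the pair $\sqrt{2/n}\cos(2\pi jk/n)$ and $-\sqrt{2/n}\sin(2\pi jk/n)$. We say that this pair belongs to the frequencies $\pm k$. For real $y$, the entries of $A^\top y$ are
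$$\sqrt n\,\tilde y(0),\quad \sqrt n\,\tilde y(n/2),\quad \sqrt{2n}\operatorname{Re}\tilde y(k),\quad \sqrt{2n}\operatorname{Im}\tilde y(k). \tag{2.1}$$

The missing indices form the set $\mathcal M$, and $\mathcal E=[n]\setminus\mathcal M$. The matrix $M_\perp$ consists of the rows of $A$ indexed by $\mathcal E$. Vectors indexed by $\mathcal E$ are extended by zero. We write $z_S$ for the restriction of $z$ to a set $S$.

## 3. Problem formulation

The data are $b=M_\perp\beta+\xi$, where $\beta$ is sparse and $\xi$ is noise. The estimator of [14] is
$$\beta^\star\in\arg\min_{\beta\in\mathbb R^n}\ \tfrac12\|b-M_\perp\beta\|^2+\lambda\|\beta\|_1. \tag{3.1}$$
Set $r^\star=(b-M_\perp\beta^\star)/\lambda$ and $g^\star=M_\perp^\top r^\star$. The Karush-Kuhn-Tucker (KKT) conditions are
$$\|g^\star\|_\infty\le1,\qquad\langle g^\star,\beta^\star\rangle=\|\beta^\star\|_1. \tag{3.2}$$
Strict complementarity means that $|g^\star_i|<1$ whenever $\beta_i^\star=0$.

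Let $\mathcal A$ be the support of $\beta^\star$, and let $N_{\mathcal A}$ contain the corresponding columns of $M_\perp$. If these columns are independent and strict complementarity holds, the condition number of the preconditioned KKT matrix in [14] converges to $\kappa^\star=1/\lambda_{\min}(N_{\mathcal A}^\top N_{\mathcal A})$.

### 3.1. Stable signals

A lower bound is informative only for signals that can be recovered from all the observed values. We use the standard descent cone condition [6].

**Definition 3.1.** A vector $\beta$ is *$\Gamma$-stable* if $\|z\|^2\le\Gamma\|M_\perp z\|^2$ whenever $\|\beta+z\|_1\le\|\beta\|_1$.

Without missing values, every vector is $1$-stable. If a solution $\beta^\star$ of (3.1) is $\Gamma$-stable, it is unique, because all solutions have the same fit and the same $\ell_1$ norm. Moreover, if $z$ is supported in $\mathcal A$, the definition applies to a small multiple of $z$ or of $-z$. Hence the active columns are independent and $\kappa^\star\le\Gamma$.

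### 3.2. Random subsampling

We use the following result [4, Theorem 1.1], in which $c_0,c_1,c_2$ are positive absolute constants. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb R^n$ with $\|X\|_\infty\le K$. Let $T$ lie in the $\ell_1$ ball of radius $\sqrt s$. If $0<\gamma<c_2$ and $m\ge c_0K^2\gamma^{-2}s\log(en)\log^2(sK^2/\gamma)$, then, with probability at least $1-2\exp(-\gamma^2m/(sK^2))$,
$$\sup_{z\in T}\Big|\frac1m\sum_i\langle X_i,z\rangle^2-\mathbb E\langle X,z\rangle^2\Big|\le c_1\gamma\Big(1+\sup_{z\in T}\mathbb E\langle X,z\rangle^2\Big).$$

**Proposition 3.2.** *Let $\mathcal M$ be arbitrary, let $\beta$ be $\ell$-sparse and $\Gamma$-stable, and let $\|\xi\|\le\sigma$. Given $\ell,\Gamma,\sigma$, one can read $O(\ell\,\Gamma\log n\log^2(2\ell\Gamma))$ entries of $b$ and return $\widehat\beta$ such that $\|\widehat\beta-\beta\|\le9\sqrt\Gamma\sigma$ with probability at least $2/3$.*

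*Proof.* Draw $j_1,\dots,j_m$ independently and uniformly from $[n]$. For $y\in\mathbb R^{\mathcal E}$, set $\|y\|_*^2=\frac nm\sum_iy_{j_i}^2$.

Any $z\ne0$ with $\|\beta+z\|_1\le\|\beta\|_1$ satisfies $\|z\|_1\le2\sqrt\ell\|z\|\le2\sqrt{\ell\Gamma}\|M_\perp z\|$. Apply the cited result to the vectors $z/\|M_\perp z\|$, with $K=\sqrt2$, $s=4\ell\Gamma$ and a small constant $\gamma$. With probability at least $0.9$, all these $z$ satisfy $\|M_\perp z\|_*^2\ge\frac12\|M_\perp z\|^2$. By Markov's inequality, $\|\xi\|_*\le\sqrt{10}\,\sigma$ with probability at least $0.9$.

Let $\widehat\beta$ minimize the $\ell_1$ norm subject to $\|b-M_\perp\widehat\beta\|_*\le\sqrt{10}\,\sigma$. When both events hold, $\|\widehat\beta\|_1\le\|\beta\|_1$ and $\|M_\perp(\widehat\beta-\beta)\|\le2\sqrt{20}\,\sigma\le9\sigma$. Stability gives the result. ∎

## 4. Construction of the hard instances

We construct many sparse signals whose observed values are negligible outside pairwise disjoint sets. An algorithm then has to find the right set. The construction starts from a small ball in a high-dimensional torus. Each signal is associated with a rectangular box whose corners nearly touch the boundary of the ball. Within the ball, the signal is visible only near these corners. The box is also a full period of the signal, and this makes recovery stable.

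Fix $\varepsilon,\rho\in(0,1)$ and $q\ge1$, and let $\Gamma\le n$. Set $t=\lceil12/\varepsilon\rceil$, let $d$ be the largest integer with $d^{(t+12)d}\le\Gamma$, and define
$$D=d+\tbinom t2+5t,\qquad h=d^{-t-8},\qquad L=h^{-5},\qquad\delta=h^7,\qquad\zeta=\exp(-d^2).$$
Throughout this section, $\Gamma$ exceeds a constant depending only on $\varepsilon,\rho,q$, and asymptotic notation refers to $d\to\infty$. We have $\Gamma=d^{(t+12+o(1))d}$. Thus every fixed power of $d$ is $\Gamma^{o(1)}$, and $\zeta$ is smaller than every fixed power of $1/\Gamma$.

### 4.1. Boxes in a ball

By Bertrand's postulate, choose primes $p_l\in(2^ld,2^{l+1}d)$ for $l=1,\dots,t$. Define
$$R^2=\sum_{l=1}^t\frac1{4d^6p_l}\le d^{-6},\qquad\mathcal B=\{\theta\in\mathbb R^D:\|\theta\|^2\le R^2+h^2\}.$$
The radius of $\mathcal B$ is less than $1/2$, so we also view it as a subset of $\mathbb T^D$.

**Proposition 4.1.** *There is a family of at least $d^{td-3t^2}$ tuples $U=(u_1,\dots,u_t)$ of vectors in $\mathbb Z^D$ with the following properties.*

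*(a) The vectors in a tuple are orthogonal, and $\|u_l\|^2=d^6p_l$.*

*(b) Every $w\in\mathbb Z^D$ is either an integer combination of $u_1,\dots,u_t$ or at distance at least $dh$ from their span.*

*(c) The following sets are pairwise disjoint:*
$$\mathcal C_U=\{\theta\in\mathcal B:\ \|\langle u_l,\theta\rangle-\tfrac12\|_{\mathbb T}\le h^2\text{ for }l=1,\dots,t\}.$$

*Proof.* There are $d^{td}$ tuples $(\bar u_1,\dots,\bar u_t)$ of vectors in $\{1,\dots,d\}^d$. Their Gram matrices have entries in $\{1,\dots,d^3\}$, so at least $d^{td-3t^2}$ tuples share one Gram matrix $H$. We append the same coordinates to all these tuples, with unspecified entries equal to zero.

1. For each $l<m$, append a coordinate equal to $1$ in $u_l$ and to $-H_{lm}$ in $u_m$. The vectors become orthogonal.
2. For each $l$, append a coordinate equal to $1$ in $u_l$.
3. The squared norms are now at most $d^3+td^6+t<d^6p_l$. For each $l$, use Lagrange's four-square theorem to append four coordinates that bring $\|u_l\|^2$ to $d^6p_l$.

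This proves (a). Let $P=p_1\cdots p_t$, and note that $1/(2d^6P)\ge dh$.

If $w=\sum a_lu_l$, then by the second step each $a_l$ is a coordinate of $w$, hence an integer. Otherwise $w-\sum\langle w,u_l\rangle u_l/(d^6p_l)$ is a nonzero element of $(d^6P)^{-1}\mathbb Z^D$. This proves (b).

For (c), let $\theta\in\mathcal C_U$. Then $|\langle u_l,\theta\rangle|\ge\frac12-h^2$ for each $l$. Let $\eta_l$ be the sign of $\langle u_l,\theta\rangle$, and consider the corner
$$\theta^*=\sum_{l=1}^t\frac{\eta_lu_l}{2d^6p_l}\in(2d^6P)^{-1}\mathbb Z^D.$$
We have $\|\theta^*\|=R$ and $\langle\theta,\theta^*\rangle\ge(1-2h^2)R^2$. Therefore
$$\|\theta-\theta^*\|^2\le h^2(1+4R^2)\le2h^2.$$
If $\theta$ also lies in $\mathcal C_{U'}$, the two corners are within $2\sqrt2h<dh$ of each other, so they are equal. Multiplying by $2d^6P$ and reducing modulo $p_l$ gives $\eta_l\bar u_l\equiv\eta_l'\bar u_l'\pmod{p_l}$. The entries of these vectors differ by at most $2d<p_l$, so the vectors are equal. Since $\bar u_l$ and $\bar u_l'$ are positive, $U=U'$. ∎

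### 4.2. The missing values

Given $U$, choose an orthonormal basis $u_{t+1},\dots,u_D$ of the orthogonal complement of its span. We use the following coordinates.

- A point $(\theta_0,\theta)\in\mathbb R\times\mathbb R^D$ has coordinates $s_0=\theta_0$ and $s_l=\langle u_l,\theta\rangle$.
- A frequency $v=(a_0,w)\in\mathbb Z\times\mathbb Z^D$ has coordinates $a_0,\dots,a_D$, where $w=\sum_{l=1}^Da_lu_l$.

Their inner product is $\sum_{l=0}^Da_ls_l$. Define
$$\|v\|_U=\max\Big\{\max_{0\le l\le t}\frac{|a_l|}{16L},\ \max_{l>t}\frac{h|a_l|}{d^3}\Big\},\qquad\Omega_U=\{v\in\mathbb Z^{D+1}:\|v\|_U\le1\}.$$
For $x\ge1$, the unit cubes centered at the integer points of the box $\|v\|_U\le x$ lie in the box $\|v\|_U\le2x$. Comparing volumes and using $\|u_l\|\le d^4$, we get
$$\#\{v\in\mathbb Z^{D+1}:\|v\|_U\le x\}\le x^{D+1}\Gamma_1, \tag{4.1}$$
where $\Gamma_1:=(64Ld^4)^{t+1}(4d^{t+11})^{D-t}=d^{(t+11+o(1))d}$. In particular, $\Gamma/\Gamma_1=d^{(1+o(1))d}$.

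For $\alpha\in\mathbb Z_n^D$, set
$$k(v)=a_0+\langle w,\alpha\rangle\in\mathbb Z_n,\qquad\Phi(j)=(j/n,\ j\alpha/n)\in\mathbb T^{D+1}.$$
Then $\mathrm e(\langle v,\Phi(j)\rangle)=\mathrm e(jk(v)/n)$. We call $U$ *good* if $k(\cdot)$ is injective on $\Omega_U$.

**Proposition 4.2.** *For some $\alpha$, at least half of the tuples are good.*

*Proof.* Choose $\alpha$ uniformly at random. If $U$ is not good, then $k(v)=0$ for some $v\ne0$ with $\|v\|_U\le2$. Every such $v$ has $\|v\|_\infty\le d^{O(1)}<n$. If $w=0$, then $k(v)\neq0$. If $w_i\ne0$, a congruence $w_i\alpha_i\equiv c\pmod n$ has at most $|w_i|$ solutions, so $k(v)=0$ with probability at most $d^{O(1)}/n$.

By (4.1) and $n\ge\Gamma$, the tuple fails to be good with probability at most $2^{D+1}\Gamma_1d^{O(1)}/\Gamma<1/2$. The result follows by averaging. ∎

We fix such an $\alpha$ and define
$$\begin{aligned}\mathcal M&=\{j:\|j/n\|_{\mathbb T}\le h^2,\ j\alpha/n\notin\mathcal B\},\\ \mathcal N_U&=\{j:\|j/n\|_{\mathbb T}\le h^2,\ j\alpha/n\in\mathcal C_U\}.\end{aligned} \tag{4.2}$$
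The missing values lie in one cyclic interval of at most $2h^2n+1\le\rho n$ indices. The sets $\mathcal N_U$ are pairwise disjoint subsets of $\mathcal E$.

For a good $U$, let $\mathcal K$ be the set of frequencies whose coordinates are integers satisfying
$$|a_0-4L|\le3L,\qquad|a_l|\le3L\ \ (1\le l\le t),\qquad a_l=0\ \ (l>t).$$
The sets $\mathcal K$ and $-\mathcal K$ are disjoint subsets of $\Omega_U$, and we write $\pm\mathcal K$ for their union. Hence the residues $\pm k(v)$, for $v\in\mathcal K$, are all distinct, and none equals $0$ or $n/2$. Let $S$ index the columns of $A$ that belong to them. Then
$$\ell:=|S|=2(6L+1)^{t+1}\le d^{5(t+8)(t+1)+1}. \tag{4.3}$$

### 4.3. Test vectors

Let $J=2d^2$. For $\gamma>0$, let $\psi_\gamma$ be the density of a sum of $J$ independent variables uniform on $[-\gamma/J,\gamma/J]$. It is continuous and supported in $[-\gamma,\gamma]$, and
$$\widehat\psi_\gamma(a)=\operatorname{sinc}(2\pi\gamma a/J)^J\in[0,1].$$
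Set $\psi=\psi_{h^2}$ and $\varphi=\psi_{h/d}$. Then
$$\widehat\psi(a)\le(h^{-3}/|a|)^J,\qquad\widehat\varphi(a)=\operatorname{sinc}(\pi ha/d^3)^J. \tag{4.4}$$

We call a continuous function $F$ *admissible* if it is supported in $[-\frac12-h^2,\frac12+h^2]$, satisfies $|\widehat F|\le1$, and satisfies $|\widehat F(a)|\le(8L/|a|)^{J-1}$ for $|a|\ge16L$.

**Proposition 4.3.** *Let $U$ be good, let $F_0,\dots,F_t$ be admissible, and put $F_l=\varphi$ for $l>t$. Define*
$$c(v)=\prod_{l=0}^D\widehat F_l(a_l),\qquad y_j=\sum_{v\in\mathbb Z^{D+1}}c(v)\,\mathrm e(jk(v)/n).$$

*(a) Up to an error of $\ell_1$ norm at most $\zeta$, the vector $\tilde y$ equals $c(v)$ at $k(v)$ for $v\in\Omega_U$, and vanishes elsewhere. In particular, $\|\tilde y\|\le2\sqrt{\Gamma_1}$.*

*(b) The vector $y$ is supported in $\mathcal E$, and it is real if the $F_l$ are real.*

*(c) If $F_0$ is supported in $[-h^2,h^2]$ and $F_1,\dots,F_t$ in $[\frac12-h^2,\frac12+h^2]$, then $y$ is supported in $\mathcal N_U$.*

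*Proof.* If $\|v\|_U>1$, the coordinate attaining this norm gives $|c(v)|\le(2\|v\|_U)^{1-J}$. Summing over the shells $2^{i-1}<\|v\|_U\le2^i$ and using (4.1), we obtain
$$\sum_{v\notin\Omega_U}|c(v)|\le\Gamma_1\sum_{i\ge1}2^{i(D+2-J)}\le\zeta.$$
Since $U$ is good, $|c|\le1$ and $|\Omega_U|\le\Gamma_1$, this proves (a).

The numbers $c(v)$ are the values of the Fourier transform of the continuous, compactly supported function
$$G(\theta_0,\theta)=\prod_{l=1}^t\|u_l\|\ \prod_{l=0}^DF_l(s_l).$$
They are absolutely summable. By Poisson summation, $y_j$ is the sum of $G$ over all lifts of $\Phi(j)$ to $\mathbb R^{D+1}$. On the support of $G$,
$$\|\theta\|^2=\sum_{l=1}^D\frac{s_l^2}{\|u_l\|^2}\le(1+2h^2)^2R^2+\frac{Dh^2}{d^2}\le R^2+h^2.$$
Thus $y_j\ne0$ implies $j\alpha/n\in\mathcal B$, which gives (b). Under the assumptions of (c), the support of $G$ also satisfies $|\theta_0|\le h^2$ and $\theta\in\mathcal C_U$. ∎

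We use two kernels. The first is a flat window of the kind used in the sFFT [13]:
$$V(s)=4L\operatorname{sinc}(4\pi Ls)\,\psi(s)/\psi(0).$$
Let $Z$ be a random variable with density $\widehat\psi/\psi(0)$. Then $\widehat V(a)=\Pr(|a-Z|\le2L)$. Since $\psi(0)=\max\psi\ge1$, integrating (4.4) gives $\Pr(|Z|\ge x)\le(hL/x)^{J-1}$. In particular,
$$\widehat V(a)\ge1-\zeta^2\ \text{ for }|a|\le L,\qquad\widehat V(a)\le\zeta^2\ \text{ for }|a|\ge3L. \tag{4.5}$$
The transform of $2\cos(8\pi Ls)V(s)$ is
$$\widehat V(a-4L)+\widehat V(a+4L)=\Pr(2L\le|a-Z|\le6L).$$
For $|a|\ge16L$, both this quantity and $\widehat V(a)$ are at most $\Pr(|Z|\ge|a|/2)$. Hence $2\cos(8\pi Ls)V(s)$ and $V(s-\frac12)$ are admissible.

The second kernel is $W=\mathbf 1_{[-1/2,1/2]}*\psi$. Its transform $\operatorname{sinc}(\pi a)\widehat\psi(a)$ equals $1$ at $0$ and vanishes at the other integers. By (4.4), $\mathrm e(a's)W(s)$ is admissible whenever $|a'|\le7L$.

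### 4.4. Approximate KKT conditions

The next proposition provides a sparse signal, an approximate multiplier for it, and a lower bound on $M_\perp$.

**Proposition 4.4.** *For every good $U$, there are $\beta^U\in\mathbb R^n$ and $r^U\in\mathbb R^{\mathcal E}$ such that the following hold.*

*(a) The vector $\beta^U$ is supported in $S$ and $\|\beta^U\|_1=1$. The restriction of $M_\perp\beta^U$ to $\mathcal E\setminus\mathcal N_U$ has norm at most $\zeta$.*

*(b) The vector $r^U$ is supported in $\mathcal N_U$ and $\|r^U\|\le2\sqrt{\Gamma_1}$. The vector $g=M_\perp^\top r^U$ satisfies*
$$\|g\|_\infty\le1,\qquad\|g_{S^c}\|_\infty\le1-2\delta,\qquad\langle g,\beta^U\rangle\ge1-3\zeta.$$

*(c) Every $z\in\mathbb R^n$ satisfies $\|z\|_1\le4\ell\big(\sqrt{\Gamma_1}\|M_\perp z\|+\|z_{S^c}\|_1\big)$.*

*Proof.* (a) Consider the function on $\mathbb T^{D+1}$ given by
$$f=\cos(8\pi Ls_0)\,\cos^{2L}(\pi s_0)\prod_{l=1}^t\sin^{2L}(\pi s_l).$$
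Write $\cos^{2L}(\pi s)=\sum_{|a|\le L}\tau_a\mathrm e(as)$, where the $\tau_a$ are positive and sum to $1$. Let $\mathcal K_0\subset\mathcal K$ be defined by $|a_0-4L|\le L$ and $|a_l|\le L$ for $1\le l\le t$. Then
$$f=\sum_{v\in\mathcal K_0}(-1)^{a_1+\dots+a_t}\,\tau_{a_0-4L}\tau_{a_1}\cdots\tau_{a_t}\,\cos(2\pi\langle v,\cdot\rangle).$$
Define $\beta^U$ by placing these coefficients on the cosine columns of the frequencies $k(v)$. Then $\|\beta^U\|_1=1$ and $(A\beta^U)_j=\sqrt{2/n}\,f(\Phi(j))$.

If $j\in\mathcal E\setminus\mathcal N_U$, then either $\|j/n\|_{\mathbb T}>h^2$ or $j\alpha/n\in\mathcal B\setminus\mathcal C_U$. In both cases,
$$|f(\Phi(j))|\le\cos^{2L}(\pi h^2)\le\exp(-\pi^2/h)\le\zeta/2.$$
Summing the squares proves (a).

(b) Apply Proposition 4.3 with $F_0(s)=2\cos(8\pi Ls)V(s)$ and $F_l(s)=V(s-\frac12)$ for $1\le l\le t$. Set
$$r^U=\frac{y}{(1+\zeta)\sqrt{2n}}.$$
The support and the norm of $r^U$ are as claimed, and $\|g\|_\infty\le1$ follows from (2.1).

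For $v\in\mathcal K_0$, (4.5) gives $(-1)^{a_1+\dots+a_t}c(v)\ge(1-\zeta^2)^{t+1}\ge1-\zeta$. Therefore
$$\langle g,\beta^U\rangle\ge\frac{1-2\zeta}{1+\zeta}\ge1-3\zeta.$$

Now let $v=(a_0,w)\notin\pm\mathcal K$. By Proposition 4.1(b), there are two cases.

- The vector $w$ is an integer combination of $u_1,\dots,u_t$. Then either $|a_l|>3L$ for some $1\le l\le t$, or both $|a_0-4L|$ and $|a_0+4L|$ exceed $3L$. By (4.5), $|c(v)|\le2\zeta^2$.
- Some $l>t$ has $|a_l|\ge dh/\sqrt D\ge h$. Then $\pi h|a_l|/d^3\ge h^3$. Since $|\operatorname{sinc}x|\le1-x_0^2/7$ whenever $|x|\ge x_0$ and $0<x_0\le1$, (4.4) gives $|c(v)|\le1-h^6/7$.

It follows from (2.1) and Proposition 4.3(a) that $\|g_{S^c}\|_\infty\le1-h^6/7+\zeta\le1-2\delta$.

(c) Let $\hat z=\sqrt n\,\widetilde{Az}$. By (2.1), the entries of $z$ are $\hat z_0$, $\hat z_{n/2}$, $\sqrt2\operatorname{Re}\hat z_k$ and $\sqrt2\operatorname{Im}\hat z_k$.

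Fix $v'\in\mathcal K$ with coordinates $a_l'$. Apply Proposition 4.3 with $F_l(s)=\mathrm e(a_l's)W(s)$ for $0\le l\le t$. Then $c(v')=1$, and $c$ vanishes on the rest of $\pm\mathcal K$. Since $y$ is supported in $\mathcal E$, Parseval's identity gives
$$\Big|\sum_k\hat z_k\overline{\tilde y(k)}\Big|=\frac1{\sqrt n}\Big|\sum_{j\in\mathcal E}(Az)_j\overline{y_j}\Big|\le2\sqrt{\Gamma_1}\|M_\perp z\|.$$
The sum of $|\hat z_k|$ over $k\notin k(\pm\mathcal K)$ is at most $\sqrt2\|z_{S^c}\|_1$, and $\|\hat z\|_\infty\le\|z\|_1$. Hence
$$|\hat z_{k(v')}|\le2\sqrt{\Gamma_1}\|M_\perp z\|+\sqrt2\|z_{S^c}\|_1+\zeta\|z\|_1.$$
The two entries of $z$ that belong to $k(v')$ have total absolute value at most $2|\hat z_{k(v')}|$. Summing over the $\ell/2$ choices of $v'$ and adding $\|z_{S^c}\|_1$, we get
$$(1-\ell\zeta)\|z\|_1\le2\ell\sqrt{\Gamma_1}\|M_\perp z\|+(\sqrt2\,\ell+1)\|z_{S^c}\|_1.$$
This implies (c), since $\ell\zeta\le1/2$. ∎

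### 4.5. Solutions of the LASSO problem

Let $\lambda=\Gamma^{-q-1}$, and let $b^0\in\mathbb R^{\mathcal E}$ satisfy $\|b^0\|\le\zeta$. For every good $U$, define two data vectors
$$b^{U,\pm}=b^0\pm\big((M_\perp\beta^U)_{\mathcal N_U}+\lambda r^U\big). \tag{4.6}$$
Both coincide with $b^0$ outside $\mathcal N_U$. In the next proof, the passage from a strict multiplier to stability is a standard argument; see [12].

**Proposition 4.5.** *For $b=b^{U,\pm}$, problem (3.1) has a unique solution $\beta^\star$. It is supported in $S$, is $\Gamma$-stable, and satisfies*
$$\|\beta^\star\mp\beta^U\|_1\le\zeta^{1/3},\qquad\|b-M_\perp\beta^\star\|\le3\lambda\sqrt{\Gamma_1}.$$
*For almost every $b^0$, strict complementarity holds for all the instances (4.6).*

*Proof.* By symmetry we take the sign $+$. By Proposition 4.4(a), $b=M_\perp\beta^U+\lambda r^U+\xi$ with $\|\xi\|\le2\zeta$. Let $\beta^\star$ be a solution, and set $z=\beta^\star-\beta^U$. Comparing the objective at $\beta^\star$ and at $\beta^U$ gives
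$$\tfrac12\|M_\perp z-\xi\|^2\le\tfrac12\|\xi\|^2+\lambda\big(1-\langle g,\beta^U\rangle\big)-\lambda\big(\|\beta^\star\|_1-\langle g,\beta^\star\rangle\big)\le2\zeta^2+3\zeta.$$
Thus $\|M_\perp z-\xi\|\le3\sqrt\zeta$, and $\|r^\star-r^U\|\le3\sqrt\zeta/\lambda\le\delta$. The columns of $M_\perp$ have norm at most $1$, so
$$\|g^\star_{S^c}\|_\infty\le1-\delta,\qquad\|r^\star\|\le3\sqrt{\Gamma_1}. \tag{4.7}$$
The second inequality is the claimed bound on the residual. By the first and (3.2), $\beta^\star$ is supported in $S$. Since $\|M_\perp z\|\le4\sqrt\zeta$, Proposition 4.4(c) yields $\|z\|_1\le16\ell\sqrt{\Gamma_1\zeta}\le\zeta^{1/3}$.

Next, let $z$ be any vector with $\|\beta^\star+z\|_1\le\|\beta^\star\|_1$. By (3.2) and (4.7),
$$\|\beta^\star+z\|_1\ge\|\beta^\star\|_1+\langle r^\star,M_\perp z\rangle+\delta\|z_{S^c}\|_1.$$
Hence $\delta\|z_{S^c}\|_1\le3\sqrt{\Gamma_1}\|M_\perp z\|$, and Proposition 4.4(c) gives
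$$\|z\|\le\|z\|_1\le16\ell\delta^{-1}\sqrt{\Gamma_1}\|M_\perp z\|\le\sqrt\Gamma\|M_\perp z\|.$$
So $\beta^\star$ is $\Gamma$-stable, and therefore unique.

Finally, by (4.7), strict complementarity can fail only at an index $i\in S\setminus\mathcal A$. Let $\Pi$ be the orthogonal projector onto the range of $N_{\mathcal A}$. The KKT conditions imply
$$\lambda r^\star=(I-\Pi)b+\lambda N_{\mathcal A}(N_{\mathcal A}^\top N_{\mathcal A})^{-1}\operatorname{sign}(\beta^\star_{\mathcal A}).$$
The columns indexed by $S$ are independent by Proposition 4.4(c), so column $i$ is not in the range of $\Pi$. The equation $g_i^\star=\pm1$ therefore confines $b^0$ to an affine hyperplane. There are finitely many choices of $U$, $\mathcal A$, $i$ and the signs. ∎

### 4.6. The lower bound

We allow the algorithm to know $\mathcal M$, $\lambda$ and the whole family of instances. It may be randomized and may choose each entry to read according to the previous answers.

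**Theorem 4.6.** *There is an absolute constant $C$ with the following property. For all $\varepsilon,\rho\in(0,1)$ and $q\ge1$, there is $\Gamma_0$ such that, whenever $n$ is even and $\Gamma_0\le\Gamma\le n$, there exist a set $\mathcal M$ with $|\mathcal M|\le\rho n$, a penalty $\lambda>0$ and a finite family of data vectors $b$ for which the following hold.*

*(i) For each $b$, problem (3.1) has a unique solution $\beta^\star$, which is nonzero and has at most $(\log\Gamma)^{C/\varepsilon^2}$ nonzero entries.*

*(ii) This solution is strictly complementary and $\Gamma$-stable. In particular, the active columns are independent and $\kappa^\star\le\Gamma$.*

*(iii) The noise satisfies $\|b-M_\perp\beta^\star\|\le\Gamma^{-q}\|\beta^\star\|$.*

*(iv) Let $b$ be uniform in the family. Any algorithm that reads at most $\Gamma^{1-\varepsilon}$ entries of $b$ returns a vector $\widehat\beta$ with $\|\widehat\beta-\beta^\star\|\le\frac12\|\beta^\star\|$ with probability at most $0.55$. The same holds for the requirement $\|M_\perp(\widehat\beta-\beta^\star)\|\le\frac12\|M_\perp\beta^\star\|$.*

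*Proof.* We use (4.2) and (4.6), with $b^0$ chosen so that strict complementarity holds. Statements (i) and (ii) follow from Proposition 4.5, (4.3) and $d\le\log\Gamma$. Statement (iii) follows from
$$\|\beta^\star\|\ge\frac1{2\sqrt\ell},\qquad 3\lambda\sqrt{\Gamma_1}\le\frac{\Gamma^{-q}}{2\sqrt\ell}.$$

Since $t/(t+12)\ge1/(1+\varepsilon)>1-\varepsilon$, the number of good tuples is at least
$$\tfrac12d^{td-3t^2}=\Gamma^{t/(t+12)-o(1)}\ge10\,\Gamma^{1-\varepsilon}.$$
Fix the random choices of the algorithm and run it on $b^0$, allowing at most $\Gamma^{1-\varepsilon}$ reads. The sets $\mathcal N_U$ are disjoint, so this run reads no entry of $\mathcal N_U$ for at least nine tenths of the good tuples. For each such tuple, the algorithm receives the same answers on $b^{U,+}$ and on $b^{U,-}$, and returns the same vector.

The two solutions are within $\zeta^{1/3}$ of $\beta^U$ and $-\beta^U$, respectively. By Proposition 4.4(c),
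$$\|\beta^U\|\ge\|M_\perp\beta^U\|\ge\frac1{4\ell\sqrt{\Gamma_1}}>3\zeta^{1/3}.$$
By the triangle inequality, one vector cannot meet either requirement for both signs. The success probability is thus at most $0.1+0.9/2=0.55$. Averaging over the random choices concludes the proof. ∎

**Remark 1.** With $\Gamma=n$, the theorem shows that the assumptions of [14] allow no algorithm of cost $\ell^{O(1)}n^{1-c}$ for any $c>0$. For general $\Gamma$, Proposition 3.2 solves the same instances with $\Gamma^{1+o(1)}\log n$ samples. The exponent $1-\varepsilon$ therefore cannot be replaced by any number larger than $1$.

**Remark 2.** The noise need not be adversarial. Take $\Gamma=n$ and observe $M_\perp\beta^\star$ with independent Gaussian errors of standard deviation $n^{1-q}$. Our instances satisfy $\|b-M_\perp\beta^\star\|\le n^{-q}$, so these data are within $1/n$ in total variation of $b$ plus the same noise. An algorithm that reads $b$ can simulate the latter. Hence (iv) holds with $0.55+1/n$ in place of $0.55$. For $q\ge3$, stability still gives vanishing relative error, with high probability, when all the observed values are used.

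**Remark 3.** The use of strict convexity in a high-dimensional ball goes back to Behrend [1]. The closest construction we know is that of matching vector families, where each point of a set is isolated by one hyperplane. Families built from spheres are used for locally decodable codes in [10]. For a large prime modulus, any such family has size at most about the square root of the order of the group; see [2, 10]. Here $t$ equations with coprime normalizations locate each corner, and the exponent tends to $1$ as $t$ grows. Isolation alone would not make the signals recoverable. That property comes from Proposition 4.4(c), which uses the whole box.

## 5. Applications

Diffraction data are three-dimensional. In this section the grid is $\mathbb Z_N^3$, with $N$ even and $n=N^3$. The matrix $A$ has a cosine and a sine column for each pair of distinct frequencies $\pm k$. It has one column with entries $\pm1/\sqrt n$ for each frequency with $k=-k$.

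### 5.1. Arbitrary patterns in three dimensions

**Corollary 5.1.** *Theorem 4.6 holds on $\mathbb Z_N^3$.*

*Proof.* Choose $\alpha_1,\dots,\alpha_D$ uniformly in $\mathbb Z_N^3$, and set
$$k(v)=(a_0,0,0)+\sum_iw_i\alpha_i,\qquad\Phi(j)=\tfrac1N\big(j_1,\langle\alpha_1,j\rangle,\dots,\langle\alpha_D,j\rangle\big).$$
In Proposition 4.2, we have $\|v\|_\infty<N$, and $k(v)=0$ with probability at most $\|v\|_\infty^3/n$. Define $\mathcal M$ and $\mathcal N_U$ as in (4.2), using the components of this $\Phi$. The missing fraction is at most $2h^2+1/N\le\rho$. The remaining proofs use only Parseval's identity and the analogue of (2.1), and are unchanged. ∎

### 5.2. Punched Bragg peaks

In the application of [14], the missing values surround a lattice of Bragg peaks. We model this by
$$\mathcal M=\{j\in\mathbb Z_N^3:\operatorname{dist}(\nu j/N,\mathbb Z^3)\le\varrho\}, \tag{5.1}$$
where $\nu$ is a positive integer and $0\le\varrho\le1/3$. Such patterns behave very differently from (4.2). The proof below adapts the translation argument of Borwein and Erdélyi [3] and the sampling scheme of Chen and Price [9].

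**Proposition 5.2.** *Let $\mathcal M$ be given by (5.1), and let $b=M_\perp\beta+\xi$, where $\beta$ is $\ell$-sparse. Given $\ell$, one can read $\ell^2n^{o(1)}$ entries of $b$ and, by exhaustive search over supports, find an $\ell$-sparse $\widehat\beta$ such that $\|M_\perp(\widehat\beta-\beta)\|\le9\|\xi\|$ with probability at least $2/3$.*

*Proof.* Write $\nu/N=\nu'/N'$ in lowest terms. Let $\bar j\in[-N'/2,N'/2)^3$ represent $\nu'j$ modulo $N'$. Each residue arises from $n/N'^3$ indices. Put $\mu_0=\lfloor\varrho^2N'^2\rfloor$. An index $j$ is observed exactly when $\mu_j:=\|\bar j\|^2-\mu_0\ge1$.

Fix an observed $j$. Cut $[-N'/2,N'/2)^3$ into $216$ half-open cubes of side $N'/6$. Cut it also into at most $4N'^2/\mu_j$ slabs, on each of which $\langle\cdot,\bar j\rangle$ varies by less than $\mu_j/2$. Some cell contains the images of a set $B$ of at least $n\mu_j/(864N'^2)$ indices.

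For $i,i'\in B$, let $w=\bar i-\bar i'$. Then $\|\bar j+w\|^2>\mu_0$, and $\bar j+w$ is at distance more than $N'/3$ from every nonzero point of $N'\mathbb Z^3$. Hence $j+B-B\subseteq\mathcal E$.

If $z$ is $2\ell$-sparse, then $Az$ lies in a translation-invariant space $\mathcal V$ of dimension at most $4\ell$. The orthogonal projector onto the restriction of $\mathcal V$ to $B$ has trace at most $4\ell$. So some $i'\in B$ satisfies $|f_{i'}|^2\le4\ell\|f_B\|^2/|B|$ for all $f\in\mathcal V$. Taking $f_i=(Az)_{i+j-i'}$ gives
$$|(Az)_j|^2\le\tau_j\|M_\perp z\|^2,\qquad\tau_j:=\frac{3456\,\ell N'^2}{n\mu_j}. \tag{5.2}$$
By the divisor bound for sums of two squares, an integer at most $N'^2$ is a sum of three squares in at most $N'n^{o(1)}$ ways. Therefore
$$T:=\sum_{j\in\mathcal E}\tau_j\le\ell n^{o(1)}\sum_{\mu\le N'^2}\frac1\mu=\ell n^{o(1)}.$$

Draw $j_1,\dots,j_m$ independently with probabilities $\tau_j/T$, and set $\|y\|_*^2=\frac Tm\sum_iy_{j_i}^2/\tau_{j_i}$. We use the matrix Chernoff inequality [15]: if independent positive semidefinite matrices of order $p$ have norm at most $x$ and their sum has mean $I$, then the sum has an eigenvalue below $1/2$ with probability at most $p\exp(-1/(8x))$.

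By (5.2), this applies with $x=T/m$ on the span of any $2\ell$ columns of $M_\perp$. A union bound shows that $m=O(T\ell\log n)$ samples give $\|M_\perp z\|_*^2\ge\frac12\|M_\perp z\|^2$ for all $2\ell$-sparse $z$, with probability at least $0.9$. Also $\|\xi\|_*^2\le10\|\xi\|^2$ with probability at least $0.9$. When both events hold, an $\ell$-sparse minimizer $\widehat\beta$ of $\|b-M_\perp\widehat\beta\|_*$ satisfies
$$\|M_\perp(\widehat\beta-\beta)\|\le2\sqrt2\,\|\xi\|_*\le9\|\xi\|.\qquad∎$$

No condition number appears in Proposition 5.2. For the pattern of Corollary 5.1 with $\Gamma=n$ and $q=1$, the same guarantee requires more than $n^{1-\varepsilon}$ samples at polylogarithmic sparsity. Indeed, (ii) and (iii) give $\|\xi\|\le n^{-1/2}\|M_\perp\beta^\star\|$, so (iv) applies.

## 6. Conclusions and perspectives

An arbitrarily small fraction of missing values can raise the sample complexity of noisy sparse DFT recovery from polylogarithmic to $n^{1-\varepsilon}$. This happens for signals that the LASSO recovers exactly, under the assumptions used to analyze the IPM of [14]. Saving a power of $n$ requires more information, such as a bound on the stability constant or a structured pattern.

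Our lower bound is asymptotic, and its constants put it far beyond present problem sizes. It does not cover exactly noiseless data. We also do not know whether a polynomial lower bound holds at constant sparsity, or when $\kappa^\star$ is bounded while the stability constant is large. On the algorithmic side, it remains to attain the guarantee of Proposition 5.2 in sublinear time.

## References

[1] F. A. Behrend, *On sets of integers which contain no three terms in arithmetical progression*, Proc. Natl. Acad. Sci. USA, 32 (1946).

[2] A. Bhowmick, Z. Dvir, and S. Lovett, *New bounds for matching vector families*, arXiv:1204.1367.

[3] P. Borwein and T. Erdélyi, *Nikolskii-type inequalities for shift invariant function spaces*, Proc. Amer. Math. Soc., 134 (2006).

[4] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, *Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs*, arXiv:2005.06994.

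[5] D. Cai, X. Chen, X. Shao, and Y. Wang, *Learning Fourier-sparse signals and multiband signals*, arXiv:2609.02977.

[6] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).

[7] X. Chen and A. De, *Reconstruction under outliers for Fourier-sparse functions*, arXiv:1907.04274.

[8] X. Chen, D. M. Kane, E. Price, and Z. Song, *Fourier-sparse interpolation without a frequency gap*, FOCS, 2016.

[9] X. Chen and E. Price, *Active regression via linear-sample sparsification*, COLT, 2019.

[10] Z. Dvir, P. Gopalan, and S. Yekhanin, *Matching vector codes*, SIAM J. Comput., 40 (2011).

[11] T. Erdélyi, C. Musco, and C. Musco, *Fourier sparse leverage scores and approximate kernel learning*, arXiv:2006.07340.

[12] M. Grasmair, M. Haltmeier, and O. Scherzer, *Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization*, Comm. Pure Appl. Math., 64 (2011).

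[13] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, *Nearly optimal sparse Fourier transform*, STOC, 2012; arXiv:1201.2501.

[14] W. Kuang, V. Rao, A. Montoison, F. Pacaud, and M. Anitescu, *Recovering sparse DFT from missing signals via interior point method on GPU*, arXiv:2502.04217.

[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[16] J. Zou, *A sublinear algorithm for the recovery of signals with sparse Fourier transform when many samples are missing*, Appl. Comput. Harmon. Anal., 22 (2007).
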